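# Average-Case Complexity of the Fast Alternating Minimization Algorithm for Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many iterations the fast alternating minimization algorithm (FAMA) needs when the initial state of a model predictive control (MPC) problem is drawn uniformly from the feasible set. We consider cold-started FAMA with a parameter-free restart rule, on problems with bounded inputs and the origin strictly inside the constraints. For polytopic, second-order cone and semidefinite constraints, and almost every choice of the constraint offsets, the mean number of iterations to reach accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$. For polytopic and ellipsoidal constraints, and again almost all offsets, the fraction of states that need more than $k\log(2/\varepsilon)$ iterations is $O(k^{-4/3})$ up to a power of $\log k$. For input-constrained controllers with an ellipsoidal terminal set, no other state constraints, invertible dynamics and at least two states, no restart rule improves this exponent, and the unaccelerated algorithm needs $\Omega(1/\varepsilon)$ iterations on average. Finally, when the offsets are also slightly randomized, we give an explicit bound for arbitrary closed convex cones that involves neither a multiplier bound nor an error-bound constant.

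## 1. INTRODUCTION

An MPC controller solves one optimization problem for many different initial states. Splitting methods suit this task because their iterations are cheap, but the number of iterations can vary greatly from state to state.

Pu et al. [2014] apply FAMA (Tseng [1991], Goldstein et al. [2014]) to MPC with polytopic and second-order cone constraints, and assess it in two ways. Their theory bounds the number of iterations by a multiple of $|\lambda^\star|/\varepsilon$, where $\lambda^\star$ is a Lagrange multiplier. Their experiment samples initial states for a controller with an ellipsoidal terminal set, and plots the fraction solved after $k$ iterations. We ask what law this curve obeys, and what the mean number of iterations is.

Existing certificates control the worst multiplier over a set of states, see Richter et al. [2013], Patrinos and Bemporad [2014] and Pu et al. [2017]. With an ellipsoidal constraint, however, the multipliers can be unbounded on the feasible set. Restarted accelerated methods converge linearly under quadratic growth, see Necoara et al. [2019] and Alamo et al. [2019], and quadratic growth is a generic property, see Drusvyatskiy et al. [2016]. Genericity gives no control of the growth constant, whose distribution determines the mean. In the spirit of smoothed analysis (Spielman and Teng [2004]), high-probability bounds of order $\log(1/\varepsilon)$ have been obtained for first-order methods on matrix games by Anagnostides and Sandholm [2024], and on linear programs by Xiong [2025]. These results concern polyhedral problems with random matrices. In MPC the matrices are fixed and the constraints can be curved. We know of no earlier average-case bound in this setting.

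The contributions of this work are:

- **Explicit bound.** For arbitrary closed convex cones and slightly randomized offsets, we bound the distribution of the iteration count of restarted FAMA. If the multipliers are bounded, their bound enters the mean only through its logarithm (Theorem 3.5).
- **Mean iteration count.** For semialgebraic cones and almost all offsets, the mean over the initial state alone is $O(\log(1/\varepsilon))$ (Theorem 4.3).
- **Fraction of unsolved states.** For almost all offsets, the tail exponent is at least $2$ with polytopic constraints. It is at least $4/3$, up to logarithms, when any number of ellipsoids is added (Theorem 4.3).
- **Lower bounds.** For every controller in a standard class, the exponent $4/3$ cannot be improved, and the unaccelerated algorithm (AMA) has mean $\Omega(1/\varepsilon)$ (Theorem 5.3). For almost all offsets in this class, acceleration with restarts therefore gives an exponential gain on average.

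| | AMA | Restarted FAMA |
|---|---|---|
| Iterations for the worst state | $\Omega(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-3/2})$ |
| Mean number of iterations | $\Omega(\varepsilon^{-1})$ | $O(\log(1/\varepsilon))$ |

Table 1. Controllers satisfying Assumption 5.1. The upper bound holds for almost all offsets.

## 2. FAMA FOR MPC WITH A RANDOM INITIAL STATE

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $|v|_H^2=v^THv$. The dual of a cone $\mathbb K$ is $\mathbb K^*$, and $\Pr_{\mathbb K}$ is the projection onto $\mathbb K$. The constants $c_0,c_1,c_2$ are absolute. The symbol $\lesssim$ hides a constant that may depend on the problem data, but not on the sampled point, the accuracy or the iteration number.

### 2.2 Problem formulation

After the states are eliminated, the MPC cost is $u^THu+h^Tu$, where $h$ is linear in the initial state $x\in\mathbb R^n$. The substitution $v=u+\frac12H^{-1}h$ leaves the dual iterates unchanged and gives the following form.

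**Problem 2.1.**
$$V(x,b)=\min_v\ \{\,|v|_H^2 : Cv+Sx+b\in\mathbb K\,\}.$$

Here $\mathbb K$ is a product of closed convex cones, and $b$ is the vector of *offsets*. A block is *polytopic* if its cone is $\mathbb R_+$. It is *ellipsoidal* if its cone is $\{(w,\varrho):|w|\le\varrho\}$ and the corresponding last row of $[C\ S]$ is zero, so that its last offset is the radius.

The *free offsets* are the radii of the ellipsoidal blocks and all offsets of the other blocks. Let $m$ be their number. Let $\mathcal B$ be a box in which each free offset ranges over an interval of length $\sigma\in(0,1/n]$, while the centres of the ellipsoids stay fixed.

**Assumption 2.2.** $H\succ0$, and $Cv\in\mathbb K$ only for $v=0$. For each $b\in\mathcal B$, the unit ball around $b$ lies in $\mathbb K$.

This assumption is in force throughout. The second condition says that the admissible inputs are bounded. The third says that the origin is strictly admissible, and fixes the scale of the constraints. It implies that all radii are at least $1$ and that
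$$|\lambda|\le b^T\lambda\qquad(\lambda\in\mathbb K^*).\tag{1}$$

Fix a bounded polytope $Z$ with the origin in its interior, and let $X(b)$ be the set of feasible states in $Z$. We use two distributions:

- Under $\mathbb P_b$, the offsets are fixed and $x$ is uniform on $X(b)$.
- Under $\mathbb P$, the pair $(x,b)$ is uniform on $\Omega=\{(x,b):b\in\mathcal B,\ x\in X(b)\}$.

The corresponding expectations are $\mathbb E_b$ and $\mathbb E$. The set $\Omega$ is compact and convex, and the feasible $v$ are uniformly bounded over it. Hence $\bar V=\sup_\Omega V$ is finite. We exclude the trivial case $\bar V=0$.

### 2.3 Restarted FAMA

The Lagrangian $\mathcal L(v,\lambda)=|v|_H^2-\lambda^T(Cv+Sx+b)$ is minimized by $v(\lambda)=\frac12H^{-1}C^T\lambda$. Put $D(\lambda)=\mathcal L(v(\lambda),\lambda)$. If $v^\star$ is the optimizer and $z^\star=Cv^\star+Sx+b$, the dual gap is
$$g(\lambda):=V-D(\lambda)=|v(\lambda)-v^\star|_H^2+\lambda^Tz^\star .\tag{2}$$
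Both terms are non-negative on $\mathbb K^*$. Slater's condition holds in the interior of $X(b)$, so optimal multipliers exist almost surely. We let $\lambda^\star$ be the one of least norm.

FAMA is FISTA (Beck and Teboulle [2009]) applied to the dual problem. Fix a step-size $0<\tau\le2/\|CH^{-1}C^T\|$, a range that includes the step-sizes of Pu et al. [2014]. Let $\alpha_0=0$ and $\alpha_j=(1+\sqrt{1+4\alpha_{j-1}^2})/2$. A *run* from $\lambda^0=\hat\lambda^1\in\mathbb K^*$ consists of the steps
$$\lambda^j=\Pr\nolimits_{\mathbb K^*}\big(\hat\lambda^j+\tau\nabla D(\hat\lambda^j)\big),\qquad \hat\lambda^{j+1}=\lambda^j+\frac{\alpha_j-1}{\alpha_{j+1}}(\lambda^j-\lambda^{j-1}).$$
The first run starts at $0$, and each later run starts at the last iterate of its predecessor. A *restart rule* chooses the lengths of the runs. One infinite run is plain FAMA, and runs of length one give AMA. Our upper bounds use a doubling test of the kind introduced by Alamo et al. [2019].

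**Algorithm 1** (Restarted FAMA)

Initialize $\lambda=0$, $\ell=1$, $\Delta_{\rm old}=\infty$, and repeat:

1. Perform a run of length $\ell$ from $\lambda$, ending at $\lambda'$.
2. Set $\Delta=D(\lambda')-D(\lambda)$. If $\Delta>\Delta_{\rm old}/2$, double $\ell$.
3. Set $\lambda=\lambda'$ and $\Delta_{\rm old}=\Delta$.

Let $v^k$ be the value of $v(\cdot)$ at the dual iterate after $k$ steps in total. For $0<\varepsilon\le1$ define
$$T_\varepsilon=\min\{k: |v^i-v^\star|_H\le\varepsilon\bar V^{1/2}\ \text{ for all } i\ge k\},\qquad \Theta=\sup_{0<\varepsilon\le1}\frac{T_\varepsilon}{\log(2/\varepsilon)} .$$

## 3. AVERAGE-CASE COMPLEXITY BOUNDS

We state four lemmas before the first main result. The first two are versions of known estimates (Beck and Teboulle [2009], Tseng [2008], Alamo et al. [2019]), proved here in the form that we need.

**Lemma 3.1.** In a run, put $\zeta^0=\lambda^0$ and $\zeta^j=\lambda^{j-1}+\alpha_j(\lambda^j-\lambda^{j-1})$. For $\nu\in\mathbb K^*$ let $\Psi_j(\nu)=2\tau\alpha_j^2g(\lambda^j)+|\zeta^j-\nu|^2$. Then
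$$\Psi_j(\nu)\le\Psi_{j-1}(\nu)+2\tau\alpha_j\big(V-\mathcal L(v(\hat\lambda^j),\nu)\big),\tag{3}$$
$$\max\{\Psi_j(\nu),\,|\lambda^j-\nu|^2\}\le|\lambda^0-\nu|^2+2\tau\alpha_j^2g(\nu).\tag{4}$$

**Proof.** We have $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$ and
$$\hat\lambda^j=(1-\alpha_j^{-1})\lambda^{j-1}+\alpha_j^{-1}\zeta^{j-1},\qquad \lambda^j=(1-\alpha_j^{-1})\lambda^{j-1}+\alpha_j^{-1}\zeta^{j}.\tag{5}$$
The function $\mathcal L(v(\hat\lambda^j),\cdot)$ is the linearization of $D$ at $\hat\lambda^j$, and it lies above $D$. The projected gradient inequality reads
$$2\tau\big(D(\lambda^j)-\mathcal L(v(\hat\lambda^j),\mu)\big)\ge|\lambda^j-\mu|^2-|\hat\lambda^j-\mu|^2\qquad(\mu\in\mathbb K^*).$$
Taking $\mu=(1-\alpha_j^{-1})\lambda^{j-1}+\alpha_j^{-1}\nu$ and multiplying by $\alpha_j^2$ gives (3). Summing (3) gives the bound on $\Psi_j$ in (4). The other bound follows because $\lambda^j$ is a convex combination of $\zeta^1,\dots,\zeta^j$. ∎

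We record three consequences, valid for every restart rule. Taking $\nu=\lambda^0$ shows that the gap never exceeds its value at an earlier restart. Taking $\nu=\lambda^\star$ shows that all iterates satisfy $|\lambda-\lambda^\star|\le|\lambda^\star|$. Finally, $(j+1)/2\le\alpha_j\le j$ for $j\ge1$, so $\nu=(1-s)\lambda^0+s\lambda^\star$ gives
$$g(\lambda^j)\le(1-s)g(\lambda^0)+\frac{2s^2|\lambda^0-\lambda^\star|^2}{\tau(j+1)^2}\qquad(0\le s\le1).\tag{6}$$
In particular the gap tends to zero. For an infinite run, take $s=1$. Otherwise the limit $g_\infty$ of the gaps at the restarts satisfies $sg_\infty\le s^2|\lambda^\star|^2/\tau$ for all $s\in[0,1]$.

Let $\kappa=\kappa(x,b)\in[0,\infty]$ be the least constant such that
$$|\lambda-\lambda^\star|^2\le\kappa\,g(\lambda)\qquad\text{for all }\lambda\in\mathbb K^*\text{ with }|\lambda-\lambda^\star|\le|\lambda^\star| .\tag{7}$$

**Lemma 3.2.** Algorithm 1 satisfies $\Theta\le c_0(1+\sqrt{\kappa/\tau})$.

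**Proof.** Assume $\kappa<\infty$ and put $\ell_*=\max\{1,\sqrt{6\kappa/\tau}\}$. By (6) with $s=s_\ell:=\min\{1,\ell^2/\ell_*^2\}$, a run of length $\ell$ that starts with gap $g$ gains $\Delta\ge\frac23s_\ell\,g$.

If $\ell\ge\ell_*$, the remaining gap is at most $\Delta/2$, so the next run cannot trigger a doubling. Hence all lengths are below $4\ell_*$.

Suppose that the $i$-th run of length $\ell$, with $i\ge2$, starts with a gap above $\varepsilon^2\bar V$. None of the earlier runs of this length triggered a doubling, so the $(i-1)$-th gained at most $2^{2-i}\bar V$. It also gained more than $\frac23s_\ell\varepsilon^2\bar V$. Thus $i\le\log_2(6/(s_\ell\varepsilon^2))$, which also holds for $i=1$.

Once a run starts with gap at most $\varepsilon^2\bar V$, all later iterates are accurate by (2). Summing $\ell\log_2(6/(s_\ell\varepsilon^2))$ over the powers of two below $4\ell_*$ bounds $T_\varepsilon$ by an absolute multiple of $\ell_*\log(2/\varepsilon)$. ∎

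Under $\mathbb P_b$ we can write $x=\rho\xi$, where $\xi$ lies on the boundary of $X(b)$, and $\rho\in[0,1]$ is independent of $\xi$ with density $n\rho^{n-1}$.

**Lemma 3.3.** For every $b\in\mathcal B$, we have $\mathbb E_b|\lambda^\star|\le n\bar V$.

**Proof.** Fix $\xi$ and put $\phi(\rho)=V(\xi,b/\rho)$. This function is non-decreasing on $(0,1]$, with values in $[0,\bar V]$. Let $\lambda^\star$ be the multiplier at $(\rho\xi,b)$, where $\rho<1$. By homogeneity, $\lambda^\star/\rho$ is an optimal multiplier at $(\xi,b/\rho)$. Weak duality gives, for $\rho<\rho'\le1$,
$$\phi(\rho')\ge\phi(\rho)+\Big(\frac1\rho-\frac1{\rho'}\Big)\frac{b^T\lambda^\star}{\rho}.$$
With (1), this yields $|\lambda^\star|\le\rho^3\phi'(\rho)$ for almost every $\rho$. Finally, $\int_0^1n\rho^{n+2}\phi'(\rho)\,d\rho\le n\bar V$. ∎

The next lemma reduces the conditioning of the dual problem to the size of its solution. Controlling second differences by a maximal function is a classical device. We apply it to a truncated value function, which remains finite beyond the boundary of feasibility.

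**Lemma 3.4.** Put $\beta=c_1m\log(2m)/\sigma$. For all $R,t>0$,
$$\mathbb P(\kappa>t)\le\mathbb P(|\lambda^\star|>R)+\beta R/t .\tag{8}$$

**Proof.** For all $(x,b)$, feasible or not, let $W(x,b)$ be the maximum of $D$ over $\{\lambda\in\mathbb K^*:|\lambda|\le2R\}$. It is convex and $2R$-Lipschitz in $b$. For a free offset $j$, with unit vector $e_j$, define
$$M_j=\sup_{h\ne0}\frac{W(x,b+he_j)+W(x,b-he_j)-2W(x,b)}{h^2}.$$

The first step is to bound $\kappa$ when $|\lambda^\star|\le R$. In this case $W(x,b)=V$, and every $\lambda$ in (7) has norm at most $2R$. Therefore
$$W(x,b+he_j)\ge V-g(\lambda)-h\lambda_j,\qquad W(x,b-he_j)\ge V+h\lambda_j^\star .$$
Adding gives $h(\lambda_j^\star-\lambda_j)\le g(\lambda)+M_jh^2$ for all real $h$. If $M_j$ is finite, it follows that
$$(\lambda_j-\lambda_j^\star)^2\le4M_j\,g(\lambda).\tag{9}$$
It remains to treat the coordinates that are not free. In an ellipsoidal block, let $(y,s)$ and $(w,\varrho)$ be the components of $\lambda$ and $z^\star$, and let $\pi=y^Tw+s\varrho$. Since $|y|\le s\le2R$, $|w|\le\varrho$ and $\varrho\ge1$,
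$$|y+sw/\varrho|^2\le2s\pi/\varrho\le4R\pi .\tag{10}$$
For $\lambda^\star$ we have $\pi=0$, so $y^\star=-s^\star w/\varrho$. Hence $|y-y^\star|^2\le2(s-s^\star)^2+8R\pi$. By (2), the sum of the terms $\pi$ over the blocks is at most $g(\lambda)$. Together with (9), this gives
$$\kappa\le12\sum\nolimits_jM_j+8R.\tag{11}$$

The second step is to bound the tail of $M_j$. Fix all variables except $b_j$. The second derivative of $W$ in $b_j$ is a positive measure of mass at most $4R$, and $M_j$ is at most twice its centred maximal function. By the Hardy–Littlewood inequality, $\{b_j:M_j>a\}$ has length at most $24R/a$.

If $b,b'\in\mathcal B$ differ only in coordinate $j$, then $(1+\sigma)b'-b\in\mathbb K$ by Assumption 2.2. Thus $X(b)\subset(1+\sigma)X(b')$. Since $(1+\sigma)^n\le3$, the union of the sets $X(b)$ over $b_j$ has volume at most $(3/\sigma)\int\operatorname{vol}X(b)\,db_j$. Fubini's theorem now gives
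$$\mathbb P(M_j>a)\le\frac{72R}{\sigma a}.$$

The last step is to sum over $j$. Put $Y_j=(\min\{M_j,a\}-a/(2m))_+$. Integrating the tail gives $\mathbb EY_j\le72R\log(2m)/\sigma$. If $\sum_jM_j>a$, then $\sum_jY_j\ge a/2$. By Markov's inequality,
$$\mathbb P\Big(\sum\nolimits_jM_j>a\Big)\le\frac{144\,m\log(2m)R}{\sigma a}.$$
For $t\ge16R$, take $a=t/24$ and use (11). For $t<16R$, the right side of (8) exceeds one if $c_1$ is large enough. ∎

**Theorem 3.5.** Consider Problem 2.1 with arbitrary closed convex cones, under Assumption 2.2. Put
$$\chi=\sqrt{\frac{n\,m\log(2m)\,\bar V}{\sigma\tau}} .$$
Then Algorithm 1 satisfies
$$\mathbb P(\Theta>k)\le c_2\,\chi/k\qquad(k\ge2c_0).\tag{12}$$
If in addition $|\lambda^\star|\le R_{\max}$ almost surely, then for $0<\varepsilon\le1$,
$$\mathbb E\,T_\varepsilon\le c_2\Big[1+\chi\Big(1+\log^+\frac{R_{\max}}{n\bar V}\Big)\Big]\log\frac2\varepsilon .\tag{13}$$

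**Proof.** Lemma 3.3 gives $\mathbb P(|\lambda^\star|>R)\le n\bar V/R$. Put $a=\sqrt{\beta n\bar V}$. Optimizing (8) over $R$ gives $\mathbb P(\sqrt\kappa>s)\le2a/s$, and (12) follows from Lemma 3.2.

The choice $R=R_{\max}$ gives $\mathbb P(\sqrt\kappa>s)\le\beta R_{\max}/s^2$. Let $s_1=a\max\{1,R_{\max}/(n\bar V)\}$. Integrate the trivial bound on $[0,a]$, the first bound on $[a,s_1]$ and the second on $[s_1,\infty)$. This yields $\mathbb E\sqrt\kappa\le2a(1+\log(s_1/a))$, and Lemma 3.2 gives (13). ∎

**Remark 3.6.** Lemma 3.3 also applies to plain FAMA, with no restarts and no randomization of the offsets. By (6) with $s=1$, we obtain $\mathbb E_bT_\varepsilon\le n\sqrt{2\bar V/\tau}/\varepsilon$ for every $b\in\mathcal B$. For the mean, the multiplier therefore need not be estimated by sampling.

## 4. BOUNDS FOR A FIXED CONTROLLER

The tail (12) just fails to be integrable. We now improve it for the cones used in MPC, and return to the experiment in which only the initial state is random.

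**Lemma 4.1** (Comte et al. [2000]). Let $(Y_t)_{t>0}$ be a semialgebraic family of subsets of a bounded set. Then $\operatorname{vol}Y_t$ either vanishes for large $t$, or is asymptotic to $ct^{-a}(\log t)^l$ as $t\to\infty$, with $c>0$, $a\in\mathbb Q$ and $l\in\{0,1,\dots\}$.

The cited theorem states that the volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. Expanding these functions in Puiseux series gives the form above.

**Lemma 4.2.** Suppose that $q$ blocks are ellipsoidal and all others are polytopic. If $q=0$, then $|\lambda^\star|$ is bounded. If $q\ge1$, then
$$\mathbb P(|\lambda^\star|>R)\lesssim R^{-2}(\log R)^{q-1}\qquad(R\ge2).$$

**Proof.** Fix $x$ and all offsets except the radii. The estimates below are uniform in these quantities. Write the ellipsoidal constraints as $|w_i|\le\varrho_i$, with $w_i=A_iv+d_i$.

By (10), the optimal multiplier of ellipsoid $i$ is $2\mu_i(-w_i,\varrho_i)$ with $\mu_i\ge0$, and $\mu_i>0$ only if $|w_i|=\varrho_i$. By Carathéodory's theorem, the polytopic multipliers can be replaced by ones supported on a set $I$ of linearly independent active rows. Stationarity then bounds them, so that $|\lambda^\star|\lesssim1+\sum_i\mu_i$. This settles the case $q=0$. For $q\ge1$ it suffices to bound the measure of the radii for which $\max_i\mu_i>R$.

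Fix $I$, the set of positive $\mu_i$, and their order. There are finitely many such choices, and after relabelling
$$\mu_1\ge\dots\ge\mu_p>1\ge\mu_{p+1}\ge\dots\ge\mu_r>0 .$$
For $\mu\in(0,\infty)^r$, let $v_\mu$ minimize $|v|_H^2+\sum_{i\le r}\mu_i|w_i|^2$ on the affine set where the rows in $I$ are active. Let $\Phi(\mu)=(|w_i|^2)_{i\le r}$, evaluated at $v_\mu$. The smooth map $\Phi$ does not depend on the radii. The radii that we wish to measure satisfy $(\varrho_i^2)_{i\le r}=\Phi(\mu)$, for some $\mu$ as above with $\mu_1>R$ and $|v_\mu|\lesssim1$. We estimate the Jacobian at such $\mu$.

If the affine set is a point, the Jacobian vanishes. Otherwise, let the columns of $F$ be an orthonormal basis of its direction space, and put
$$a_i=F^TA_i^Tw_i,\qquad Q_i=F^TA_i^TA_iF,\qquad Q=F^THF+\sum\nolimits_i\mu_iQ_i .$$
Stationarity reads
$$F^THv_\mu+\sum\nolimits_i\mu_ia_i=0 .\tag{14}$$
Differentiation gives $\partial\Phi_i/\partial\mu_l=-2a_i^TQ^{-1}a_l$. Thus $|\det\Phi'|$ is $2^r$ times the Gram determinant of $a_1,\dots,a_r$ in the inner product $Q^{-1}$. This determinant is unchanged if, for $i\le p$, we replace $a_i$ by
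$$\tilde a_i=\mu_i^{-1}\sum\nolimits_{l\le i}\mu_la_l .$$

Put $t_i=\mu_{i+1}/\mu_i$ for $i<p$, and $t_p=1/\mu_p$. By (14), $|\tilde a_i|\lesssim t_i$. Moreover, $\tilde a_i$ lies in the range of the fixed matrix $Q_1+\dots+Q_i$, and $Q\succeq\mu_i(Q_1+\dots+Q_i)$. Hence $\tilde a_i^TQ^{-1}\tilde a_i\lesssim t_i^2/\mu_i$. For $i>p$ we use $a_i^TQ^{-1}a_i\lesssim1$. Since $t_1\cdots t_p=1/\mu_1$, Hadamard's inequality gives
$$|\det\Phi'(\mu)|\lesssim\frac1{\mu_1^2}\cdot\frac1{\mu_1\cdots\mu_p}.$$

The measure of an image is at most the integral of the absolute Jacobian. Here that integral is
$$\lesssim\int_R^\infty\mu_1^{-3}(\log\mu_1)^{p-1}\,d\mu_1\lesssim R^{-2}(\log R)^{q-1}.$$
Passing from squared radii to radii does not increase the measure, because $\varrho_i\ge1$. Integrating over the remaining variables completes the proof. ∎

**Theorem 4.3.** Consider Problem 2.1 under Assumption 2.2, solved by Algorithm 1. For almost every $b\in\mathcal B$ there is a constant $c$, depending on the controller and on $Z$, with the following properties.

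(a) If $\mathbb K$ is semialgebraic, for instance a product of polytopic, second-order and semidefinite cones, then
$$\mathbb E_bT_\varepsilon\le c\log(2/\varepsilon)\qquad(0<\varepsilon\le1).$$

(b) If $q$ blocks are ellipsoidal and all others are polytopic, then for $k\ge2$,
$$\mathbb P_b(\Theta>k)\le\begin{cases}c\,k^{-2},&q=0,\\ c\,k^{-4/3}(\log k)^{(q-1)/3},&q\ge1.\end{cases}$$

**Proof.** In both cases $|\lambda^\star|$ and $\kappa$ are semialgebraic functions of $(x,b)$, by the Tarski–Seidenberg theorem.

(a) By Lemma 3.3, the function $R\mapsto\mathbb P(|\lambda^\star|>R)$ is integrable. Since $l\ge0$ in Lemma 4.1, it must be $O(R^{-a})$ for some $a>1$. Taking $R=t^{1/(1+a)}$ in (8) gives $\mathbb P(\kappa>t)\lesssim t^{-a/(1+a)}$. The exponent exceeds $1/2$, so $\mathbb E\sqrt\kappa<\infty$. The marginal density of $b$ is positive on $\mathcal B$, and hence $\mathbb E_b\sqrt\kappa<\infty$ for almost every $b$. Lemma 3.2 gives the claim.

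(b) For $q=0$, take $R$ constant in (8) and put $\omega(t)=1/t$. For $q\ge1$, take $R=t^{1/3}(\log t)^{(q-1)/3}$ and put $\omega(t)=R/t$. In either case Lemma 4.2 gives $\mathbb P(\kappa>t)\lesssim\omega(t)$ for large $t$. By Fatou's lemma,
$$\liminf_{t\to\infty}\ \mathbb P_b(\kappa>t)/\omega(t)<\infty$$
for almost every $b$. By Lemma 4.1 this ratio has a limit in $[0,\infty]$, so it is bounded for large $t$. Lemma 3.2 completes the proof. ∎

**Remark 4.4.** A given controller may belong to the exceptional null set. Tightening its constraints by independent, arbitrarily small random changes of the free offsets moves it out of this set with probability one. The constants in Theorem 4.3 are not explicit.

## 5. LOWER BOUNDS

We now show that the exponent $4/3$ is attained throughout a standard class of controllers.

**Assumption 5.1.** The dynamics are $x_{t+1}=Ax_t+Bu_t$, with $n\ge2$, $A$ invertible and $B\ne0$. The cost is $\sum_{t<N}(x_t^TQ_xx_t+u_t^TQ_uu_t)+x_N^TQ_fx_N$, with $Q_u\succ0$ and $Q_x,Q_f\succeq0$. The only constraints are $u_t\in U_t$ and $|Ex_N|\le\varrho$, where $E$ is invertible and each $U_t$ is a bounded polytope with the origin in its interior. The polytope $Z$ contains all feasible states.

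The offsets $b$ are fixed and arbitrary in this section. For a boundary point $\xi$ of $X(b)$, put $V_h=V(\xi,(1+h)b)$.

**Lemma 5.2.** Under Assumption 5.1 there are a constant $a>0$ and a set $\Xi$ of boundary points, with $\mathbb P_b(\xi\in\Xi)>0$, such that
$$a\sqrt h\le V_0-V_h\le\sqrt h/a\qquad(\xi\in\Xi,\ 0\le h\le1).\tag{15}$$

**Proof.** Write $x_N=A^Nx+\Gamma u$ and $\mathcal U=U_0\times\dots\times U_{N-1}$. Choose an edge $\mathcal E$ of the polytope $\Gamma\mathcal U$, with direction $d$. The linear functionals whose set of minimizers on $\Gamma\mathcal U$ is exactly $\mathcal E$ form a non-empty, relatively open cone in $d^\perp$. Let
$$\Sigma=\{y:|Ey|=\varrho,\ d^TE^TEy=0\},$$
and let $\Sigma_0$ be the non-empty, relatively open subset on which $E^TEy$ lies in that cone.

For $y\in\Sigma_0$ and $z$ in the relative interior of $\mathcal E$, put $\xi=A^{-N}(y-z)$. This state maximizes $y^TE^TEA^Nx$ over $X(b)$, so it is a boundary point. Starting from $\xi$, every $u\in\mathcal U$ gives $x_N=y+\Gamma u-z$, and hence
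$$|Ex_N|^2\ge\varrho^2+|E(\Gamma u-z)|^2 .\tag{16}$$
The feasible inputs are therefore exactly those $u\in\mathcal U$ with $\Gamma u=z$. The points $A^N\xi$ form an open subset of the cylinder $\Sigma+\mathbb Rd$, which is a level set of a seminorm. The rays through them thus fill an open set, and these $\xi$ have positive probability.

We first prove the upper bound in (15), with constants that may depend on $\xi$. Let $u$ be optimal for the offsets $(1+h)b$. Then $u'=u/(1+h)$ lies in $\mathcal U$ and gives $|Ex_N|\le\varrho+O(h)$. By (16), $|\Gamma u'-z|=O(\sqrt h)$. The distance to a non-empty polyhedron is at most a constant times the violation of its defining system (Hoffman [1952]). Hence an input feasible for $b$ lies within $O(\sqrt h)$ of $u$, and $V_0-V_h=O(\sqrt h)$.

For the lower bound, consider the face $\mathcal F=\{u\in\mathcal U:\Gamma u\in\mathcal E\}$, which contains the optimizer $u^\star$. Suppose that some $u'\in\mathcal F$ has lower cost than $u^\star$. For $0\le s\le1$, the input $u^\star+s(u'-u^\star)$ lowers the cost by at least a constant times $s$. It moves $x_N$ in the tangent direction $d$, so it violates the terminal constraint by only $O(s^2)$. This proves the lower bound for small $h$, and monotonicity extends it to $h\le1$.

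It remains to discard the states for which $u^\star$ minimizes the cost over $\mathcal F$. For such a state, $u^\star$ also minimizes the cost over the affine hull of the smallest face of $\mathcal U$ containing it. This hull is a product of affine sets, one for each stage. The Riccati recursion for the resulting problem gives
$$x_{t+1}=(I+G_tP_{t+1})^{-1}Ax_t+\text{const}.$$
Here $P_{t+1}\succeq0$ and $G_t=BF_t(F_t^TQ_uF_t)^{-1}F_t^TB^T\succeq0$, where $F_t$ is a basis of the free input directions, and $G_t=0$ if there are none. So $x_N=y$ is an invertible affine function of $\xi$. There are finitely many faces, and $\Sigma$ has dimension $n-2$. The rays through the discarded states therefore form a null set.

Thus (15) holds on a set of positive probability, with $a$ depending on $\xi$. A single value of $a$ works on a subset of positive probability. ∎

**Theorem 5.3.** Under Assumptions 2.2 and 5.1 there is a constant $c>0$ such that the following holds for all integers $k\ge1$.

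(a) For FAMA with any restart rule, $\mathbb P_b(T_\varepsilon\ge k)\ge ck^{-4/3}$ whenever $\varepsilon\le ck^{-2/3}$.

(b) For AMA, $\mathbb P_b(T_\varepsilon\ge k)\ge ck^{-2/3}$ whenever $\varepsilon\le ck^{-1/3}$. In particular, $\mathbb E_bT_\varepsilon=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.

**Proof.** Put $s=k^2$ in case (a) and $s=k$ in case (b). Then $s$ bounds the sum of the squared run lengths within the first $k$ steps. Let $x=\xi/(1+\delta)$ with $\xi\in\Xi$ and $0<\delta\le s^{-2/3}$. Multiplying all iterates by $1+\delta$, we may work with the problem $(\xi,(1+\delta)b)$, whose gap we denote by $g$. If $D_h$ is the dual function at $(\xi,(1+h)b)$, then
$$D_\delta(\lambda)=D_h(\lambda)+(h-\delta)b^T\lambda .\tag{17}$$

The first step is to bound the iterates at step $k$. Let $\nu$ be an optimal multiplier for $h=s^{-2/3}$. From $D_0(\nu)\le V_0$, (1) and (15), we get $|\nu|\le(V_0-V_h)/h\lesssim s^{1/3}$. From (17), $g(\nu)\le V_0-V_h\lesssim s^{-1/3}$. Applying (4) to each run in turn shows that, at step $k$, both $\Psi(\nu)$ and $|\lambda-\nu|^2$ are at most $|\nu|^2+2\tau s\,g(\nu)\lesssim s^{2/3}$. Hence, if $r$ is a large enough constant times $s^{1/3}$, the values at step $k$ satisfy
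$$|\lambda|\le r,\qquad 2\tau\alpha^2g(\lambda)+|\zeta|^2\le r^2 .\tag{18}$$

The second step is to show that multipliers of this size are not nearly optimal. Use (15) and (17) with $\sqrt h=a/(4|b|r)$. For $\lambda\in\mathbb K^*$ with $|\lambda|\le2r$,
$$g(\lambda)\ge V_\delta-V_h-2h|b|r\ge\frac{a^2}{8|b|r}-\frac{\sqrt\delta}{a}\ge\gamma:=\frac{a^2}{16|b|r},\tag{19}$$
provided that $\delta\le(a\gamma)^2$.

The last step is to pass to the primal error. Suppose that $12\varepsilon\bar V\le\gamma$ and $T_\varepsilon\le k-1$. At every step $i>k$ we have $v(\hat\lambda)=v^{i-1}+\theta(v^{i-1}-v^{i-2})$ for some $\theta\in[0,1]$. After the rescaling, this gives $|v(\hat\lambda)-v^\star|_H\le6\varepsilon\bar V^{1/2}$. Consequently
$$V_\delta-\mathcal L(v(\hat\lambda),0)\le12\varepsilon\bar V\le\gamma .$$
Also, $\tau|\nabla D(\hat\lambda)|$ is bounded by a constant, which we may assume is at most $r$. We claim that from step $k$ on,
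$$|\lambda|\le r,\qquad|\zeta|\le r,\qquad2\tau\alpha^2(g(\lambda)-\gamma)+|\zeta|^2\le r^2 .$$
This holds at step $k$ by (18). A restart sets $\alpha=0$ and $\zeta=\lambda$, and so preserves it. In a step, (3) with $\nu=0$ preserves the third inequality. By (5) we have $|\hat\lambda|\le r$, so the new iterate has norm at most $2r$, and (19) gives $g(\lambda)\ge\gamma$. The third inequality then gives $|\zeta|\le r$, and (5) gives $|\lambda|\le r$. This proves the claim.

By (19) the gap therefore stays at least $\gamma$ forever, which contradicts its convergence to zero. Hence $T_\varepsilon\ge k$ whenever $\delta$ and $\varepsilon$ are at most small constant multiples of $s^{-2/3}$ and $s^{-1/3}$ respectively. The corresponding states have probability at least a constant times $s^{-2/3}$, which proves both tail bounds. In case (b), taking $k$ of order $\varepsilon^{-3}$ gives $\mathbb E_bT_\varepsilon\ge ck^{1/3}=\Omega(1/\varepsilon)$. ∎

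**Remark 5.4.** Under Assumption 5.1 and for almost all offsets, Theorems 4.3 and 5.3 determine the fraction of unsolved states for Algorithm 1. For $1\le k\le c\,\varepsilon^{-3/2}$, with a suitable $c>0$,
$$k^{-4/3}\ \lesssim\ \mathbb P_b(T_\varepsilon\ge k)\ \lesssim\ k^{-4/3}\log^{4/3}(2/\varepsilon).$$

## 6. EXAMPLE

This example shows that, for $m=3$, the scale $\chi$ in Theorem 3.5 is attained for all $n$ and small $n\sigma$. Let $v$ be scalar and consider
$$\min\ v^2\quad\text{s.t.}\quad v+x_1\le b_1,\quad v+x_1\le b_2,\quad -v\le b_3,$$
where $x_1$ is the first coordinate of $x$. Let $b_1,b_2\in[1,1+\sigma]$, $b_3\in[20,20+\sigma]$ and $\tau=1/4$. Let $Z$ be the pyramid with apex $-e_1$ and base $\{1+3/n\}\times[-1,1]^{n-1}$. Then $\bar V=9/n^2$, and $\chi$ is an absolute multiple of $(n\sigma)^{-1/2}$.

**Proposition 6.1.** For any restart rule and any $\varepsilon\le n\sigma/300$,
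$$\mathbb P\big(T_\varepsilon\ge\tfrac12(n\sigma)^{-1/2}-2\big)\ge1/25 .$$

**Proof.** All states in $Z$ are feasible. With probability at least $(1-e^{-1/5})/4>1/25$, we have $x_1\ge1+2/n$ and $|b_1-b_2|\ge\sigma/2$. On this event $-3/n\le v^\star\le-1/n$ and $|\lambda^\star|=2|v^\star|$.

Inequality (4) with $\nu=\lambda^\star/9$ gives $g\le\frac89V$ throughout the first run, and hence at every step. By (2), $|v^k|\le6$, so the third multiplier stays zero. Likewise $\lambda_1+\lambda_2=-2v^k\ge1/(10n)$ for $k\ge1$.

Up to and including the first step $k$ at which $\lambda_1$ or $\lambda_2$ is clipped to zero, the updates give $|\lambda_1-\lambda_2|\le\tau\sigma k^2$. At that step $|\lambda_1-\lambda_2|=\lambda_1+\lambda_2$. So neither is clipped for $k\le\frac12(n\sigma)^{-1/2}$. For such $k$, adding the two updates gives, with $\hat v=v(\hat\lambda)$,
$$2(\hat v-v^k)=\tau\big(2(\hat v-v^\star)-|b_1-b_2|\big).$$
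If $v^{k-2},v^{k-1},v^k$ were all within $\eta=\varepsilon\bar V^{1/2}\le\sigma/100$ of $v^\star$, this would force $\sigma/8\le10\eta$, a contradiction. Hence $T_\varepsilon\ge k-1$. ∎

## 7. CONCLUSION

We have bounded the iteration count of cold-started FAMA over random initial states. For semialgebraic cones and almost all offsets, restarts give a mean that is logarithmic in the accuracy. For the controllers of Assumption 5.1 with almost any offsets, the fraction of unsolved states has exponent $4/3$, and the mean without acceleration is exponentially larger. The logarithmic bounds are proved only for the restarted algorithm. For plain FAMA we have shown a mean of $O(1/\varepsilon)$, and its exact order remains open.
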